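\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Spatial Decay Rate of Input-Output Metrics in Undirected Synchronization Networks:\\ A Phase-Margin Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decay of input-output gains with graph distance is determined for undirected, diffusively coupled networks of identical single-input single-output linear agents, in the worst case over all edge weights. Gains are measured relative to the response of an isolated agent. The agent is assumed to have no closed-loop pole in the open right half-plane at any positive feedback gain, and $\varphi$ denotes the infimum of its phase margins over these gains. We prove that, on every connected graph, the worst-case $L_2$ gain to a node at distance $d$ equals $1/(d+1)$ if $\varphi\ge\pi/2$, has exact order $(d+1)^{-\sin\varphi}$ if $0<\varphi<\pi/2$, and does not decay if $\varphi=0$. For $\varphi>0$, the same rates hold for all $L_p$ gains up to a factor $\ln^2(d+1)$. Frequency-response bounds are also proved for heterogeneous agents with phase lags in $[0,\pi)$. The results are illustrated on swing dynamics, and applied to signal-to-noise ratios and propagation stability.
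\end{abstract}

\section{Introduction}

Whether a disturbance stays near its source is the basic question of string stability \cite{swaroop} and of its extensions to networks \cite{studli,besselink}. Sarker and Roy \cite{sarker} gave a qualitative answer for a scalar consensus model on any strongly connected graph: its $l_p$ gains, frequency responses and related metrics cannot increase across cutsets that lead away from the input. Roy, Sarker and Xue \cite{roy} extended this ordering to output energies of synchronizing agents with a transfer function $h$, provided that $\re h(j\omega)\ge-1/(2\Delta)$, where $\Delta$ is the largest weighted degree. Two questions remain. An ordering does not say whether the response becomes small, or how fast. Also, for agents that are not passive, the ordering itself can fail under strong coupling.

Known decay rates mostly depend on the coupling strengths. This is true of the exponential bounds for inverses of banded matrices \cite{demko}, of Agmon estimates on graphs \cite{keller}, and of a recent approximation for influence networks \cite{murray}. The closest weight-free result that we know is due to Gollin et al.\ \cite{gollin}, who showed that pairwise averaging moves at most $1/(d+1)$ of a unit mass to a vertex at distance $d$. By the Trotter product formula, this bounds the impulse response of an undirected single-integrator network, and hence its transfer function on the positive real axis. That argument concerns nonnegative quantities, and does not cover oscillatory inputs or higher-order agents.

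Our contribution is the sharp weight-free decay rate for undirected networks of identical single-input single-output (SISO) linear agents. Suppose that no positive feedback gain gives the agent a pole in the open right half-plane, and let $\varphi$ be the infimum of the phase margins over these gains. If $0<\varphi<\pi/2$, then on every connected graph the $L_2$ gain $G_2(q)$ to a node $q$ at distance $d$, relative to an isolated agent, satisfies
\[
\sup_{\text{edge weights}}G_2(q)\asymp (d+1)^{-\sin\varphi},
\]
with constants that depend only on $\varphi$. For passive agents the supremum is exactly $1/(d+1)$, and for $\varphi=0$ there is no decay. The exponent is the same for every $L_p$ gain, although for $p\ne2$ our upper and lower bounds differ by a squared logarithm. Two implications are then developed. The first is a limit on what any number of distant sensors can observe. The second is that a positive phase margin is necessary and sufficient for uniform attenuation with distance.

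\section{Model and Goals}

Let $\Gamma$ be a connected undirected graph on the vertices $1,\dots,n$. Each edge $\{i,k\}$ has a weight $g_{ik}=g_{ki}>0$, and $L$ is the weighted Laplacian. Node $i$ has a nonzero proper real-rational transfer function $h_i(s)$. An input $w$ enters at a source node, which is labeled $1$. We study the zero-state response of
\begin{equation}\label{eq:model}
y_i=h_i(s)\Big[\sum_k g_{ik}(y_k-y_i)+\delta_{i1}w\Big].
\end{equation}
With $z_i=1/h_i(s)$ and $Z=\operatorname{diag}(z_i)$, the transfer function from $w$ to $y_i$ is
\[
H_i=e_i^T(Z+L)^{-1}e_1,
\]
where $e_i$ is a standard basis vector. Throughout, $q\ne1$ is a target node and $d$ is its distance from the source, counted in edges. The symbol $\sup_g$ denotes a supremum over all positive weights on the fixed graph $\Gamma$.

When all agents equal $h$, let $y^0=h(s)w$ be the response of an isolated agent. The transfer function from $y^0$ to $y_q$ is an entry of the network's sensitivity matrix:
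\begin{equation}\label{eq:S}
\begin{aligned}
S_q(s)&=e_q^T(I+h(s)L)^{-1}e_1=F_q(1/h(s)),\\
F_q(z)&=z\,e_q^T(zI+L)^{-1}e_1 .
\end{aligned}
\end{equation}
This normalization is needed because $h$ often contains an integrator, which makes every gain from $w$ infinite.

We call $h$ {\bf admissible} if $1+kh(s)\neq0$ whenever $k>0$ and $\re s>0$. If this fails, a suitable scaling of the weights gives the network an exponentially growing mode. By the open mapping theorem, an admissible $h$ maps $\re s>0$ into $\mathbb C\setminus(-\infty,0]$. Its {\bf phase margin} is
\[
\varphi=\pi-\sup_{\re s>0}|\arg h(s)|.
\]
Since $\arg h$ is bounded and harmonic, the supremum can be taken over the points $s=j\omega$ other than poles and zeros. Each such $\omega$ is a crossover frequency of some loop $kh$, so $\varphi$ is the infimum over $k>0$ of the usual (unsigned) phase margins. The agent is passive exactly when $\varphi\ge\pi/2$.

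Our goal is to bound the following metrics in terms of distance, without any knowledge of the weights:
\begin{itemize}
\item The {\bf frequency response} $H_q(j\omega)$.
\item The {\bf $L_p$ gain} $G_p(q)$, which is the induced norm of $S_q$ on $L_p[0,\infty)$. By causality, it also bounds the gain over each finite horizon.
\item The {\bf far-field energy} $\mathcal E(d,T)$, which is the sum of $\|y_i\|_{L_2[0,T]}^2$ over all nodes at distance at least $d$.
\end{itemize}

\section{Main Results: Spatial Decay Analysis}

We first work at a single frequency, so that the $z_i$ are complex numbers. Fix $\theta\in[\pi/2,\pi)$, and put $\alpha=\sin\theta$ and $c=-\cos\theta$. Assume that the $z_i$ are nonzero and lie in the sector
\[
K_\theta=\{re^{j\vartheta}: r\ge0,\ 0\le\vartheta\le\theta\}.
\]
The mirror-image sector is handled by conjugation. The sector is closed under addition, and
\begin{equation}\label{eq:sector}
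|a+a'|\ge\alpha|a|\qquad\text{for all }a,a'\in K_\theta .
\end{equation}
Hence $x^*(Z+L)x\ne0$ for $x\ne0$, and $Z+L$ is invertible, even if some weights vanish. Let $u=(Z+L)^{-1}e_1$, so that $u_i=H_i$.

The analysis uses the {\bf cable graph}, a standard device in the study of random walks \cite{varopoulos}. Each edge $\{i,k\}$ is replaced by a segment of length $1/g_{ik}$, and $u$ is extended affinely along it. For continuous, piecewise $C^1$ functions with vertex values $f_i$ and $\tilde f_i$, define the symmetric bilinear form
\[
B(f,\tilde f)=\int f'\tilde f'\,dx+\sum_i z_if_i\tilde f_i .
\]
An edge contributes $g_{ik}(u_k-u_i)(f_k-f_i)$ to $B(u,f)$, so
\begin{equation}\label{eq:weak}
B(u,f)=f_1 .
\end{equation}

The amplitude $\rho=|u|$ need not have the cutset ordering of \cite{sarker}. We therefore use a minorant that does. The {\bf bottleneck amplitude} $b(x)$ is the maximum, over paths from the source to the point $x$ of the cable graph, of the minimum of $\rho$ on the path. Then $b\le\rho$ and $b\le b_1=\rho_1$. The set $\{b>t\}$ is either empty or is the component of $\{\rho>t\}$ that contains the source.

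On an edge $[i,k]$, the function $\rho$ is convex, and it is either constant or has a unique minimizer. Moreover,
\[
b(x)=\max\Big\{\min\big(b_i,\min_{[i,x]}\rho\big),\ \min\big(b_k,\min_{[x,k]}\rho\big)\Big\},
\]
where the first term is nonincreasing in $x$ and the second is nondecreasing. Thus $b$ is continuous, and each edge splits into finitely many intervals of two types: either $b$ is constant, or $b=\rho$ and $\rho$ is strictly monotone. We call the values of $b$ at the ends of these intervals {\bf exceptional}.

The results rest on the following property of the complex power absorbed beyond the cutset $\{b=t\}$.

\begin{lemma}\label{lem:power}
For $t>0$, let
\[
P(t)=\int_{\{b\le t\}}|u'|^2dx+\sum_{b_i\le t}z_i\rho_i^2 .
\]
Then $P(\rho_1)=\bar u_1\ne0$. At non-exceptional $t\in(0,\rho_1)$, $P$ is continuously differentiable and $P'(t)$ is real and nonnegative. At such $t$, either $P(t)=0$, or $\re P(t)>0$ and
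\begin{equation}\label{eq:flux}
tP'(t)\,\re P(t)\ge|P(t)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $P(\rho_1)=u^*(Z+L)u=\bar u_1$, which is nonzero because $u\ne0$.

For non-exceptional $t$, the set $\{b=t\}$ is finite. Near each of its points, $b=\rho$ is smooth with nonzero derivative. Orient the edge there so that $\rho'>0$. Then
\[
P'(t)=\sum_{b(x)=t}\frac{|u'(x)|^2}{\rho'(x)} .
\]
The set $\{b<t\}$ does not contain the source, so at each of its vertices $\sum_kg_{ik}(u_k-u_i)=z_iu_i$. Also $u''=0$ on the edges. Integration by parts over this set gives
\[
P(t)=\sum_{b(x)=t}\bar u(x)u'(x).
\]
If the sum is empty, then $P(t)=0$. Otherwise $\re P(t)=t\sum\rho'>0$, and the Cauchy--Schwarz inequality yields
\[
|P(t)|^2\le t^2\Big(\sum|u'|\Big)^2\le t^2\sum\rho'\,\sum\frac{|u'|^2}{\rho'} .
\]
This is \eqref{eq:flux}.
\end{proof}

Our first result treats phase lags of at most $\pi/2$. It shows that the worst choice of weights locks one path rigidly and disconnects everything else.

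\begin{theorem}\label{thm:passive}
If all $z_i$ are nonzero and lie in $K_{\pi/2}$, then
\[
\sup_g|H_q|=\max_{\mathcal P}\Big|\sum_{i\in\mathcal P}z_i\Big|^{-1},
\]
where $\mathcal P$ ranges over the vertex sets of paths from $1$ to $q$. In particular, $\sup_g|F_q(z)|=1/(d+1)$ for every $z\ne0$ with $\re z\ge0$.
\end{theorem}

\begin{proof}
We first show that $b_q=\rho_q$, which is the cutset ordering of \cite{sarker,roy} on the cable graph. Suppose that $b_q<t<\rho_q$. The component of $\{\rho>t\}$ that contains $q$ then misses the source. By convexity on edges, $\rho$ attains its maximum over this component at a vertex $i\neq1$. Along an edge $\{i,k\}$, parametrized by $x\in[0,1]$,
\[
\rho^2=\rho_i^2+2x\re\big(\bar u_i(u_k-u_i)\big)+x^2|u_k-u_i|^2 .
\]
Each coefficient of $x$ is therefore nonpositive. Their sum with weights $g_{ik}$ is $2\rho_i^2\re z_i\ge0$, so they all vanish. Maximality then forces $u_k=u_i$ for every neighbor $k$. Hence $z_iu_i=0$, a contradiction.

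Now assume $\rho_q>0$, fix $0<t_0<\rho_q$, and let $V=\{i:b_i>t_0\}$. This set contains a path $\mathcal P$ from $1$ to $q$. By Lemma~\ref{lem:power}, $(|P|^2)'=2P'\re P\ge2|P|^2/t$. So $|P(t)|^2/t^2$ is nondecreasing between exceptional values. All terms of $P$ lie in the first quadrant, and thus have nonnegative pairwise inner products. The jump of $|P|^2$ at $t$ is consequently at least the sum of $\re(z_i\bar z_k)\rho_i^2\rho_k^2$ over the ordered pairs with $\max(b_i,b_k)=t$. Add the jumps in $(t_0,\rho_1]$, and use $|P(\rho_1)|=\rho_1$ and $\rho\ge b$:
\[
1\ge\sum_{i,k\in V}\frac{\re(z_i\bar z_k)\,\rho_i^2\rho_k^2}{\max(b_i,b_k)^2}
\ge t_0^2\Big|\sum_{i\in\mathcal P}z_i\Big|^2 .
\]
Letting $t_0\uparrow\rho_q$ proves the upper bound.

For equality, fix a path $\mathcal P$ and let the weights of all other edges tend to zero. The inverse of $Z+L$ is continuous in this limit. Give the path edges a common weight that tends to infinity. By \eqref{eq:sector}, $u^*Lu$ and each $|z_i|\rho_i^2$ are at most $\rho_1$, so they stay bounded. The differences of $u$ along the path thus tend to zero. Since $\sum_{i\in\mathcal P}z_iu_i=1$, we get $u_q\to1/\sum_{i\in\mathcal P}z_i$.
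\end{proof}

For larger phase lags, the amplitude can grow across cutsets. The next theorem shows that it decays with distance nonetheless. Let $D_i$ be the minimum of $\sum_{k\in\mathcal P}|z_k|$ over paths $\mathcal P$ from $1$ to $i$.

\begin{theorem}\label{thm:upper}
Let all $z_i$ be nonzero and lie in $K_\theta$, where $\pi/2\le\theta<\pi$, and let $\alpha=\sin\theta$. For all weights and all $D>0$,
\begin{align}
|H_q|&\le\frac5{\alpha^2}\,|z_1z_q|^{\frac{\alpha-1}2}\Big(\frac{15}{D_q}\Big)^{\alpha},\label{eq:point}\\
\sum_{D_i\ge D}|z_i||H_i|^2&\le\frac4{\alpha^2}\,|z_1|^{\alpha-1}\Big(\frac{15}{D}\Big)^{\alpha}.\label{eq:far}
\end{align}
In particular, $|F_q(z)|\le5\alpha^{-2}\big(15/(d+1)\big)^\alpha$ whenever $z\ne0$ and $|\arg z|\le\theta$.
\end{theorem}

\begin{proof}
We bound the power beyond a level set, use this to show that the level set is close to the source, and then pair the responses to inputs at $1$ and at $q$.

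\emph{Step 1: power beyond a level set.} Write $z_i=\xi_i+\chi_ie^{j\theta}$ with $\xi_i,\chi_i\ge0$. Then $P=E+e^{j\theta}M$, where
\[
E(t)=\int_{\{b\le t\}}\!|u'|^2dx+\sum_{b_i\le t}\xi_i\rho_i^2,\quad M(t)=\sum_{b_i\le t}\chi_i\rho_i^2 .
\]
Both functions are nondecreasing and right-continuous. Put $X=\re P=E-cM$ and
\[
\kappa=\frac{2\alpha}{1+\alpha}\in(0,1].
\]
Where $P\ne0$, \eqref{eq:flux} reads $tE'\ge X+\alpha^2M^2/X$. The right side is at least $2\alpha M$. It is also at least
\[
\kappa X+2\alpha\sqrt{1-\kappa}\,M=\kappa X+\kappa cM=\kappa E .
\]
Where $P=0$, we have $E=M=0$ by \eqref{eq:sector}. So, for all non-exceptional $t\in(0,\rho_1)$,
\begin{equation}\label{eq:three}
tE'\ge\kappa E,\qquad tE'\ge2\alpha M,\qquad E\ge cM .
\end{equation}

By \eqref{eq:sector} and $|P(\rho_1)|=\rho_1$, each of $E(\rho_1)$, $M(\rho_1)$ and $|z_1|\rho_1^2$ is at most $\rho_1/\alpha$. In particular $\rho_1\le1/(\alpha|z_1|)$. It follows that $\rho_1/\alpha\le\Phi(\rho_1)$, where
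\[
\Phi(t)=\alpha^{\kappa-2}|z_1|^{\kappa-1}t^\kappa .
\]
By \eqref{eq:three}, $E(t)/t^\kappa$ is nondecreasing on $(0,\rho_1]$, and $E$ is constant beyond $\rho_1$. Hence $E(t)\le\Phi(t)$ for all $t>0$.

If $et\le\rho_1$, the last two inequalities of \eqref{eq:three} give $2\alpha M(t)\le E(et)-E(t)$ and $cM(t)\le E(t)$. Since $c+2\alpha\ge1$, we obtain $M(t)\le E(et)\le\Phi(et)$. If $et>\rho_1$, then $M(t)\le\Phi(\rho_1)\le\Phi(et)$. In both cases $M(t)\le e\Phi(t)$.

Let $\mathfrak m$ be the measure with density $|u'|^2$ on the edges and mass $|z_i|\rho_i^2$ at vertex $i$. As $|z_i|\le\xi_i+\chi_i$, we have shown that
\begin{equation}\label{eq:tail}
\mathfrak m\{b\le t\}\le(1+e)\Phi(t)\qquad(t>0).
\end{equation}

\emph{Step 2: size of the region $\{b>t\}$.} Using $\rho\ge b$, then Fubini's theorem and \eqref{eq:tail},
\begin{align*}
\sum_{b_i>t}|z_i|&\le\int_{\{b>t\}}\frac{d\mathfrak m}{b^2}\le\int_t^\infty\frac{2\,\mathfrak m\{b\le r\}}{r^3}\,dr\\
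&\le\frac{2(1+e)}{2-\kappa}\,\frac{\Phi(t)}{t^2}<\frac{15}2\,\frac{\Phi(t)}{t^2}.
\end{align*}
Choose $t$ so that $\Phi(t)/t^2=D/15$, and let $U_1=\{b>t\}$. Because $\kappa/(2-\kappa)=\alpha$, we get
\begin{equation}\label{eq:choice}
\sum_{i\in U_1}|z_i|<\frac D2,\qquad\Phi(t)=\frac{|z_1|^{\alpha-1}}{\alpha^2}\Big(\frac{15}D\Big)^\alpha .
\end{equation}
Every vertex of $U_1$ is joined to the source within $U_1$, and so has $D_i<D/2$. Now \eqref{eq:far} follows from \eqref{eq:tail}.

\emph{Step 3: pairing.} Take $D=D_q$. Let $\eta(r)=\min\{1,t^2/r^2\}$, with $\eta(0)=1$, and let $\tilde u=\eta(b)u$. The difference $\hat u=u-\tilde u$ vanishes outside $U_1$. On an interval where $b$ is constant or $b\le t$, we have $\tilde u'=\eta(b)u'$. On an interval where $b=\rho>t$, we have $\tilde u=t^2/\bar u$. In both cases $|\tilde u'|=\eta(b)|u'|$. Writing $\|f\|^2=\int|f'|^2dx+\sum_i|z_i||f_i|^2$, we find
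\begin{equation}\label{eq:trunc}
\begin{aligned}
\|\tilde u\|^2&=\int\eta(b)^2d\mathfrak m=\int_t^\infty\frac{4t^4\,\mathfrak m\{b\le r\}}{r^5}\,dr\\
&\le\frac{4(1+e)}{4-\kappa}\Phi(t)\le5\Phi(t).
\end{aligned}
\end{equation}

Repeat the construction for $v=(Z+L)^{-1}e_q$, with $q$ as the source and the same $D$. This gives a region $U_q$ and a splitting $v=\tilde v+\hat v$. By \eqref{eq:choice}, the sum of $|z_i|$ over $U_1\cup U_q$ is less than $D_q$, so this union contains no path from $1$ to $q$. Each region is empty, or is connected and contains its own source. Therefore $q\notin U_1$, $1\notin U_q$, and $U_1\cap U_q=\emptyset$. By \eqref{eq:weak} and its analogue for $v$,
\[
B(\tilde u,\tilde v)=B(u,v)-\hat v_1-\hat u_q+B(\hat u,\hat v)=B(u,v)=H_q .
\]
Thus $|H_q|\le\|\tilde u\|\,\|\tilde v\|$, and \eqref{eq:point} follows from \eqref{eq:choice} and \eqref{eq:trunc}. The last claim is the case $z_i=z$, $D_q=(d+1)|z|$.
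\end{proof}

\begin{remark}
Applying Cauchy--Schwarz on level sets is a classical technique for elliptic equations \cite{talenti}. The exponent $2-\kappa=2/(1+\sin\theta)$ that appears in Step~2 is the critical exponent in the $L_p$ analyticity theorem for symmetric sub-Markovian semigroups \cite{liskevich}. The bottleneck amplitude and the pairing are what turn it into a rate in the graph distance.
\end{remark}

\begin{remark}
Symmetric coupling is needed. On a directed chain with weight $g$, led by the source, $S_q=(gh/(1+gh))^d$ tends to $1$ as $g\to\infty$. For heterogeneous nodes, the sector condition cannot be replaced by $\re z_i\ge0$: two nodes with $z_1=j$ and $z_2=-j$ have $H_2=g_{12}$.
\end{remark}

Next, the exponent in Theorem~\ref{thm:upper} is shown to be attained on every graph.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every $\Gamma$, every $q\ne1$, and every $z\ne0$ with $\theta=|\arg z|\in(\pi/2,\pi)$,
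\[
\sup_g|F_q(z)|\ge c_0\,(d+1)^{-\sin\theta}.
\]
\end{theorem}

\begin{proof}
Assume $\arg z=\theta$. In this proof, $C$ and all implied constants are absolute. Letting the weights off a shortest path tend to zero, we may take $\Gamma$ to be the path $1,\dots,N$, with $q=N=d+1$. Give the edge $\{k,k+1\}$ the weight
\begin{equation}\label{eq:weights}
g_k=\gamma\min(k,N-k)^2,\qquad\gamma=2|z|/c ,
\end{equation}
and put $\zeta=z/\gamma=\frac c2e^{j\theta}$.

Let $x$ be the vector with $x_1=1$ and $(zI+L)x=We_N$ for some scalar $W$. By symmetry of $L$, we have $F_q(z)=z/W$. Let $a_k=(x_1+\dots+x_k)/k$. Adding the first $k<N$ equations gives
\[
f_k:=g_k(x_{k+1}-x_k)=zka_k .
\]
For $k\le N/2$, this says that $x_{k+1}=x_k+\zeta a_k/k$. Since $a_{k+1}=a_k+(x_{k+1}-a_k)/(k+1)$,
\[
\begin{bmatrix}x_{k+1}\\a_{k+1}\end{bmatrix}
=\Big(I+\frac1k\begin{bmatrix}0&\zeta\\1&-1\end{bmatrix}+O(k^{-2})\Big)
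\begin{bmatrix}x_k\\a_k\end{bmatrix}.
\]
The choice of $\gamma$ gives $1+4\zeta=(\alpha+jc)^2$. So the displayed $2\times2$ matrix has eigenvalues $\sigma_\pm=\frac12(-1\pm(\alpha+jc))$, with eigenvectors $(1+\sigma_\pm,1)^T$. As $|\sigma_\pm|\le1$ and $|\sigma_+-\sigma_-|=1$, this eigenbasis has a bounded condition number. In it, the $k$th step has norm at most $1+(\alpha-1)/(2k)+Ck^{-2}$. Multiplying these bounds,
\begin{equation}\label{eq:growth}
|x_k|+|a_k|\le Ck^{(\alpha-1)/2}\qquad(k\le N/2+1).
\end{equation}

The weights are symmetric about the midpoint, so $\check x_k=x_{N+1-k}$ satisfies $(zI+L)\check x=We_1$. The Wronskian $g_k(x_{k+1}\check x_k-x_k\check x_{k+1})$ does not depend on $k$. At $k=N-1$ it equals $f_{N-1}+zx_N=W$. Evaluate it at $k=m=\lfloor N/2\rfloor$, and put $l=N-m$. This gives $W=f_mx_{l+1}+x_mf_l$, where $x_{l+1}=x_l+f_l/(\gamma m^2)$. Hence
\[
W/z=ma_mx_l+la_lx_m+\zeta\,\frac lm\,a_ma_l .
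\]
Since $N/3\le m\le l\le N/2+1$, \eqref{eq:growth} yields $|W/z|\le CN^\alpha$.
\end{proof}

\begin{remark}
The weights \eqref{eq:weights} are at most $|z|(d+1)^2/(2c)$. So if weights are capped at $g_{\max}$, the power law remains sharp as long as $(d+1)^2\le2c\,g_{\max}/|z|$. Exponential estimates that use the cap can improve its order only beyond this range.
\end{remark}

The single-frequency results now give the phase-margin law. For $\varphi>0$, we set $\theta=\max\{\pi-\varphi,\pi/2\}$, so that
\begin{equation}\label{eq:alpha}
\alpha=\sin\min\{\varphi,\pi/2\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} on any connected undirected graph, with identical admissible agents of phase margin $\varphi$. Let $q$ be at distance $d\ge1$ from the source.
\begin{enumerate}
\item If $\varphi\ge\pi/2$, then $\sup_gG_2(q)=1/(d+1)$.
\item If $0<\varphi<\pi/2$, then
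\[
\frac{c_0}{(d+1)^{\sin\varphi}}\le\sup_gG_2(q)\le\frac5{\sin^2\varphi}\Big(\frac{15}{d+1}\Big)^{\sin\varphi}.
\]
\item If $\varphi=0$, then $\sup_gG_2(q)\ge c_0$.
\end{enumerate}
Further, if $\varphi>0$, then for all weights, inputs and horizons,
\begin{equation}\label{eq:energy}
\mathcal E(d,T)\le\frac4{\alpha^2}\Big(\frac{15}{d+1}\Big)^\alpha\|y^0\|^2_{L_2[0,T]} .
\end{equation}
\end{theorem}

\begin{proof}
The $L_2$ gain is the $H_\infty$ norm, so
\[
\sup_gG_2(q)=\sup_{\re s>0}\ \sup_g|F_q(1/h(s))| .
\]
The supremum of $|\arg(1/h(s))|$ over $\re s>0$ is $\pi-\varphi$. Part 1 thus follows from Theorem~\ref{thm:passive}, and the upper bound in part 2 from Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} along a sequence of points $s$ at which $|\arg h(s)|\to\pi-\varphi$. Finally, \eqref{eq:far} with $D=(d+1)|z|$ bounds the squared $H_\infty$ norm of the vector of all $S_i$ at distance at least $d$. Parseval's theorem and causality then give \eqref{eq:energy}.
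\end{proof}

Lastly, the same exponent is shown to govern every $L_p$ gain, including the peak-to-peak gain. Let $\|K\|_A$ be the total variation of the impulse response of $K$, including any feedthrough, and let $\|K\|_\infty$ be its $H_\infty$ norm. For a stable real-rational system, the $L_1$ norm of the regular part of the impulse response is at most twice the sum of the Hankel singular values \cite{glover}; see \cite{boyd} for discrete time. Each of these values is at most $\|K\|_\infty$, so $\|K\|_A\le(2r+1)\|K\|_\infty$ if $K$ has order $r$. Taking real and imaginary parts of the impulse response, a stable proper $K$ of order $r$ with complex coefficients satisfies
\begin{equation}\label{eq:peak}
\|K\|_A\le(8r+2)\|K\|_\infty .
\end{equation}
The order of $S_q$ grows with $n$, so \eqref{eq:peak} cannot be used directly. We show that $S_q$ is close to a system of order $O(\ln^2(d+1))$.

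\begin{theorem}\label{thm:Lp}
Consider the model \eqref{eq:model} with identical admissible agents of order $\nu$ and phase margin $\varphi>0$, and let $\alpha$ be given by \eqref{eq:alpha}. There is a constant $C$, depending only on $\varphi$ and $\nu$, such that for every connected undirected graph, all weights, all $q\ne1$ and all $1\le p\le\infty$,
\[
G_2(q)\le G_p(q)\le C\,\frac{\ln^2(d+1)}{(d+1)^\alpha}.
\]
Hence $\sup_gG_p(q)=(d+1)^{-\alpha+o(1)}$ as $d\to\infty$, uniformly in the graph and in $p$.
\end{theorem}

\begin{proof}
The inequalities $G_2(q)\le G_p(q)\le\|S_q\|_A$ hold for every stable scalar convolution system. So it suffices to bound $\|S_q\|_A$. Below, $C$ depends only on $\varphi$ and $\nu$. Put $N=d+1$, $\theta'=(\theta+\pi)/2$ and $\alpha'=\sin\theta'$.

Multiplying the weights by a constant and dividing $h$ by it leaves $S_q$, $\varphi$ and $\nu$ unchanged. We may therefore assume that the effective resistance between $1$ and $q$ is one. That is, there is a real vector $\psi$ with $L\psi=e_1-e_q$, $\psi_1=1$, $\psi_q=0$ and $\psi^TL\psi=1$. Let $x^{(k)}$ be real orthonormal eigenvectors of $L$, with eigenvalues $\lambda_k$. With $\mu_k=x^{(k)}_1x^{(k)}_q$,
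\[
F_q(z)=\sum_k\frac{\mu_kz}{z+\lambda_k},\qquad\sum_k|\mu_k|\le1 .
\]

\emph{Step 1: slow modes.} Let $R=(N^{-1}I+L)^{-1}$. Theorem~\ref{thm:passive} gives $R_{1q}\le1$. The normalization gives $(e_1-e_q)^TR(e_1-e_q)\le1$. Hence $R_{11}+R_{qq}\le3$. Each mode with $\lambda_k\le1/N$ contributes at least $N|\mu_k|$ to $R_{11}+R_{qq}$. So the sum of $|\mu_k|$ over these modes is at most $3/N$. Define
\[
\tilde F(z)=\sum_k\frac{\mu_kz}{z+\max(\lambda_k,1/N)} .
\]
For $\lambda\ge0$, the system $1/(1+\lambda h)$ has order at most $\nu$ and $H_\infty$ norm at most $1/\alpha$. By \eqref{eq:peak},
\begin{equation}\label{eq:slow}
\|S_q-\tilde F(1/h)\|_A\le C/N .
\end{equation}

\emph{Step 2: decay at zero and infinity.} We claim that
\begin{equation}\label{eq:ends}
|\tilde F(z)|\le C\min\{1,\,N|z|,\,|z|^{-1/2}\}\quad(|\arg z|\le\theta').
\end{equation}
The first two bounds follow from $|z+\lambda|\ge\alpha'\max(|z|,\lambda)$. For the third, let $u=(zI+L)^{-1}e_1$, $v=(zI+L)^{-1}e_q$ and $\Psi=\operatorname{diag}(\psi)$. Expanding $v^T\Psi(zI+L)u-u^T\Psi(zI+L)v=v_1=u_q$ gives
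\[
u_q=\sum_{\{i,k\}}g_{ik}(\psi_i-\psi_k)\big[(u_i-u_k)v_k-u_k(v_i-v_k)\big].
\]
By the spectral theorem, the entries of $u$ and $v$ are at most $C/|z|$ in modulus, and so are $u^*Lu$ and $v^*Lv$. Cauchy--Schwarz then gives $|F_q(z)|=|zu_q|\le C|z|^{-1/2}$. Termwise, $|F_q(z)-\tilde F(z)|\le C/|z|$. This proves the third bound for $|z|\ge1$, which is all that is needed.

\emph{Step 3: order reduction.} Let $\Lambda$ be the positively oriented boundary of the sector $|\arg\zeta|<\theta'$. By \eqref{eq:ends}, Cauchy's formula holds for $z\ne0$ with $|\arg z|\le\theta$:
\[
\tilde F(z)=\frac1{2\pi j}\int_\Lambda\frac{\tilde F(\zeta)}{\zeta-z}\,d\zeta .
\]
Here $|\zeta-z|\ge\alpha'|\zeta|$. Substitute $z=1/h(s)$. By \eqref{eq:peak}, $\|(\zeta-1/h)^{-1}\|_A\le C/|\zeta|$. By the resolvent identity, this system depends continuously on $\zeta$ in the same norm. So the integral converges in $\|\cdot\|_A$. By \eqref{eq:ends}, the parts with $|\zeta|<N^{-2}$ and $|\zeta|>N^2$ have norm at most $C/N$.

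Split the rest of $\Lambda$ into at most $C\ln N$ segments, each lying within distance $\alpha'|\zeta_l|/2$ of one of its points $\zeta_l$. On the $l$th segment, with $J=\lceil2\log_2N\rceil$, write
\[
\frac1{\zeta-z}=\sum_{m=0}^{J-1}\frac{(\zeta_l-\zeta)^m}{(\zeta_l-z)^{m+1}}
+\Big(\frac{\zeta_l-\zeta}{\zeta_l-z}\Big)^J\frac1{\zeta-z}.
\]
At $z=1/h(s)$, the remainder has order at most $(J+1)\nu$ and $H_\infty$ norm at most $C2^{-J}/|\zeta|$. By \eqref{eq:peak}, the remainders contribute at most $CN^{-2}\ln^2N\le C/N$ to the integral in $\|\cdot\|_A$. The finite sums integrate to a rational function $\hat F(z)$ of degree at most $C\ln^2N$. Together with \eqref{eq:slow},
\[
\|S_q-\hat F(1/h)\|_A\le C/N .
\]
Theorem~\ref{thm:main} now gives $\|\hat F(1/h)\|_\infty\le CN^{-\alpha}$. The order of $\hat F(1/h)$ is at most $C\ln^2N$, so \eqref{eq:peak} gives $\|S_q\|_A\le CN^{-\alpha}\ln^2N$. The last statement follows from the lower bounds in Theorem~\ref{thm:main}.
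\end{proof}

\section{Example}

The results are illustrated on the swing dynamics
\[
m_i\ddot y_i+\beta_i\dot y_i=\sum_kg_{ik}(y_k-y_i)+\delta_{i1}w,
\]
with inertias $m_i>0$ and dampings $\beta_i\ge\beta>0$. At a frequency $\omega>0$, we have $z_i=-m_i\omega^2+j\beta_i\omega$. Put $\tau=\max_im_i/\beta_i$. Then $z_i\in K_\theta$ for $\theta=\pi/2+\arctan\omega\tau$, and $|z_i|\ge\beta\omega$. Theorem~\ref{thm:upper} bounds the gain from a forced oscillation to the frequency deviation $\dot y_q$:
\[
\omega|H_q(j\omega)|\le\frac{5(1+\omega^2\tau^2)}{\beta}\Big(\frac{15}{d+1}\Big)^{1/\sqrt{1+\omega^2\tau^2}} .
\]
No line parameter appears in this bound. For identical machines, Theorem~\ref{thm:lower} shows that the exponent is optimal at every frequency.

The exponent tends to zero as $\omega\to\infty$, because this agent has $\varphi=0$. Derivative action in the coupling restores decay over all frequencies. Consider identical agents
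\[
h(s)=\frac{1+\tau's}{s(1+\tau s)},\qquad0<\tau'\le\tau .
\]
The closed-loop polynomial $\tau s^2+(1+k\tau')s+k$ is stable for every $k>0$, so $h$ is admissible. Its largest phase lag occurs at $\omega=(\tau\tau')^{-1/2}$, and gives $\sin\varphi=2\sqrt{\tau\tau'}/(\tau+\tau')$. The decay exponent is thus the ratio of the geometric and arithmetic means of the two time constants. Some values are listed in Table~\ref{tab:1}.

\begin{table}[!htb]
\centering
\begin{tabular}{|c|c|c|}
\hline
$\tau/\tau'$ & Phase margin & Worst-case $L_2$ gain\\ \hline
1 & $90^\circ$ & $=(d+1)^{-1}$\\ \hline
4 & $53.1^\circ$ & $\asymp(d+1)^{-4/5}$\\ \hline
9 & $36.9^\circ$ & $\asymp(d+1)^{-3/5}$\\ \hline
25 & $22.6^\circ$ & $\asymp(d+1)^{-5/13}$\\ \hline
\end{tabular}
\caption{Decay rates on any connected undirected graph.}
\label{tab:1}
\end{table}

\section{Applications of the Spatial Decay Analysis}

We return to the two applications proposed in \cite{sarker}, and obtain a quantitative statement for each.

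\subsection{Signal-to-Noise Ratios at Distant Sensors}

Consider identical admissible agents with $\varphi>0$. Suppose that outputs are measured over $[0,T]$ in independent white noises of equal intensity. Define the signal-to-noise ratio (SNR) of a set of sensors as its total signal energy divided by the noise intensity, and let $\mathrm{SNR}_0$ be the value for an isolated agent. By Theorem~\ref{thm:main}, one sensor at distance $d$ has
\[
\mathrm{SNR}\le\frac{25}{\alpha^4}\Big(\frac{15}{d+1}\Big)^{2\alpha}\mathrm{SNR}_0 .
\]
By \eqref{eq:energy}, even sensors at \emph{all} nodes at distance $d$ or more have a total SNR of at most $4\alpha^{-2}(15/(d+1))^\alpha\,\mathrm{SNR}_0$. A required SNR therefore sets a radius within which some sensor must lie, whatever the graph, the weights and the number of sensors.

The discrete-time model of \cite{sarker} has bounded weights. In the symmetric case, Theorem~\ref{thm:upper} supplies a rate that is uniform in frequency, and so also applies to the signal energy in any band.

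\begin{corollary}
Let $A=[a_{ik}]$ be a symmetric, irreducible, stochastic or substochastic matrix with all $a_{ii}\ge1/2$. Let $H_q(e^{j\Omega})=e_q^T(e^{j\Omega}I-A)^{-1}e_1$. There is an absolute constant $C$ such that, for $0<\Omega\le\pi$,
\[
|e^{j\Omega}-1|\,|H_q(e^{j\Omega})|\le\frac C{d+1}.
\]
\end{corollary}

\begin{proof}
Put $N=d+1$, $z=e^{j\Omega}-1$ and $\sigma=\sin(\Omega/2)$. Then $e^{j\Omega}I-A=Z+L$, with weights $a_{ik}$ and $z_i=z+1-\sum_ka_{ik}$.

Suppose first that $\sigma^2\le1/(2+\ln N)$. Take $\theta=\arg z=(\pi+\Omega)/2$, so that $\alpha\ge1-\sigma^2\ge1/2$ and $N^{-\alpha}\le e/N$. We have $z_i\in K_\theta$ and $|z_i|\ge\alpha|z|$. So \eqref{eq:point} gives $|zH_q|\le5\alpha^{-3}(15/N)^\alpha\le C/N$.

Otherwise, use the identity $|e^{j\Omega}-a|^2=(1-a)^2+4a\sigma^2$. The eigenvalues of $A$ lie in $[0,1]$, where this expression is at least $\sigma^2$. Hence $|zH_i|\le2$ for all $i$. At $a=a_{ii}$, it is at least $(1-a_{ii})^2(1+8\sigma^2)$. For $i\ne1$, the equation $(e^{j\Omega}-a_{ii})H_i=\sum_{k\ne i}a_{ik}H_k$ therefore gives a neighbor $k$ with $|H_i|\le(1+8\sigma^2)^{-1/2}|H_k|$. Iterating $d$ times from $q$,
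\[
|zH_q|\le2\Big(1+\frac8{2+\ln N}\Big)^{-d/2}\le\frac CN .\qedhere
\]
\end{proof}

The order is optimal. For a stochastic $A$ on a path with $d+1$ nodes, the left side tends to $1/(d+1)$ as $\Omega\to0$.

\subsection{Propagation Stability Without Monotonicity}

Strict propagation stability \cite{sarker,roy} forbids amplification across any cutset. It holds for synchronizing networks of passive agents \cite{roy}. If $\varphi<\pi/2$, it fails for some weights. Indeed, a leaf attached with weight $g$ follows its neighbor through $gh/(1+gh)$, whose modulus exceeds one for large $g$ at any frequency where $\re h<0$. A weaker requirement, which still expresses that disturbances stay local, is the following.

\begin{definition}
An admissible agent is {\bf $L_p$ uniformly attenuating} if there are numbers $\epsilon_d\to0$ such that $G_p(q)\le\epsilon_d$ for every connected undirected network of copies of the agent, all weights, and every node $q$ at distance $d$ from the source.
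\end{definition}

\begin{corollary}
For any $1\le p\le\infty$, an admissible agent is $L_p$ uniformly attenuating if and only if $\varphi>0$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:Lp}. Necessity follows from part 3 of Theorem~\ref{thm:main}, since $G_p(q)\ge G_2(q)$.
\end{proof}

So, for $0<\varphi<\pi/2$, a disturbance may be amplified across individual cutsets, yet no graph or choice of weights prevents its decay with distance.

\section{Conclusions}

For undirected networks of identical admissible SISO agents, the worst-case spatial decay of input-output gains is set by the agent's phase margin. The decay exponent is $\sin\min\{\varphi,\pi/2\}$ for $\varphi>0$, on every connected graph and for every $L_p$ gain, and there is no decay for $\varphi=0$. The $L_2$ result is exact for passive agents, and sharp up to a factor depending on $\varphi$ when $0<\varphi<\pi/2$. We have not determined the best constant in the latter case, or whether a logarithmic factor is needed for $p\ne2$.

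\end{document}
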